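\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dg}{diag}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\pf}{\noindent{\sc Proof.} }
\newcommand{\epr}{\hfill$\blacksquare$\par\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Estimation of Sparse Correlation Matrices in Frobenius Norm:\\ All Radii and Exact Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Introduction.} A sparse covariance matrix is often treated as a long sparse vector observed in noise. Upper bounds transfer easily from the vector problem. Lower bounds do not, since a least favorable vector need not be positive definite once it is arranged as a matrix. To study the effect of this constraint, let $X_1,\dots,X_n$ be i.i.d.\ $\cN_p(0,\Sigma)$ and, for $0\le q\le2$ and $R>0$, set
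$$
\cG_q(R)=\Big\{\Sigma>0:\ \sigma_{ii}=1\ \forall i,\ \ \sum_{i\ne j}|\sigma_{ij}|^q\le R\Big\},\qquad
\cR=\inf_{\hat\Sigma}\sup_{\Sigma\in\cG_q(R)}\E_\Sigma\|\hat\Sigma-\Sigma\|^2 .
$$
Here $\|\cdot\|$ is the Frobenius norm, $0^0=0$, and $R$ is an even integer if $q=0$.

Theorem~1 of Rigollet and Tsybakov (2012) ([RT] below) gives a Frobenius lower bound for this class when $((\log p)/n)^{q/2}\lesssim R\lesssim(n/\log p)^{1-q/2}$, a range in which $\cR=O(1)$. Their upper bound matches it if, in addition, $Rn^{q/2}\le p^{2\alpha}$ with $\alpha<1$. Cai and Zhou (2012) find the Frobenius rate for column-wise balls of radius $c_{n,p}\lesssim n^{(1-q)/2}(\log p)^{-(3-q)/2}$, with $q<1$ and $p\ge n^\nu$, $\nu>1$. Neither result has a sharp constant. Both use diagonally dominant matrices, which cannot give a lower bound of larger order than $p$, whereas $\cR$ can be of order $p^2/n$.

We improve the Frobenius statement of Theorem~1 in [RT] in three directions. Its operator norm statement is not considered here. Put $N=p(p-1)$ and $\eta=Rn^{q/2}/N$.
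\begin{itemize}
\item[($a$)] {\it All radii.} For all $n\ge1$, $p\ge2$, $q$ and $R$ we have $\cR\asymp\phi^2$, with absolute constants, where
$$
\phi^2=\min\Big\{(R/2)^{2/q},\ Ru^{2-q},\ \frac Nn\Big\},\qquad u^2=\min\Big\{1,\frac{\log(\e+1/\eta)}n\Big\},
$$
and the first term is omitted if $q=0$. If the eigenvalues are also required to lie in $[1/2,K]$, $K\ge2$, the rate is $\min(\phi^2,Kp)$.

\item[($b$)] {\it Exact constants.} Fix $q$ and let $n,p\to\infty$ at arbitrary relative speed. Let $\mmse(F)$ be the quadratic Bayes risk for estimating $x\sim F$ from $x+Z$, where $Z\sim\cN(0,1)$, and let $\beta_q(\eta)=\sup\{\mmse(F):\int|x|^q\,dF\le\eta\}$. In the {\it dense regime} $\eta\to\eta_0\in(0,\infty]$,
\begin{equation}\label{dense}
\cR\sim\beta_q(\eta_0)\,N/n .
\end{equation}
For $\eta<1$ define
$$
L=\log\frac1\eta,\qquad t=\sqrt{1-\e^{-2L/n}},\qquad \kappa=\frac R{2t^q},\qquad
\Phi=2t^2\big(\lfloor\kappa\rfloor+(\kappa-\lfloor\kappa\rfloor)^{2/q}\big),
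$$
with $\Phi=Rt^2$ if $q=0$. Thus $\Phi\sim Rt^{2-q}$ when $\kappa\to\infty$. In the {\it sparse regime} $\eta\to0$, $t\to t_0\in[0,1]$, $2\kappa/p\to d\in[0,\infty]$,
\begin{equation}\label{sparse}
\cR\sim\Phi\quad\text{if and only if}\quad q=2,\ \text{ or }\ t_0\in\{0,1\},\ \text{ or }\ d\le1 .
\end{equation}
Every sequence of parameters has a subsequence in one of the two regimes.

\item[($c$)] {\it A critical window.} The case left out in \eqref{sparse} is $q<2$, $0<t_0<1$, $d>1$. It cannot occur if $\log p=o(n)$. In this window $\Phi$ is still the best risk of estimators that look at two variables at a time, but an estimator based on triples of variables does strictly better. There we determine the order of $\cR$, but not its constant.
\end{itemize}

We write $|A|_q^q=\sum_{i\ne j}|a_{ij}|^q$, abbreviated to $|A|_0$ for $q=0$, and $\|A\|_2$ for the spectral norm. The diagonal part of $A$ is $\dg(A)$, and $\Sigma^*=(\sigma^*_{ij})=n^{-1}\sum_lX_lX_l^\top$. The minimax risk over a set $\cS$ of positive semi-definite (PSD) matrices is $\cR(\cS)$. The $n$ observations of one variable form a {\it column}. Unless stated otherwise, $c,C,c_1,C_1$ are positive absolute constants.

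\medskip

{\bf Replication and reduction to two variables.} The first lemma enlarges a hard problem by making $b$ copies of each variable. Copies carry no new information, yet they multiply the loss by $b^2$.

\begin{lem}\label{rep}
Let $m,b$ be positive integers with $mb\le p$, let $0<s<1$, and let $\mathbf J_b$ be the $b\times b$ matrix of ones. For an $m\times m$ PSD matrix $\Gamma$ with unit diagonal, set
$$
T\Gamma=(1-s)I_p+s\big[(\Gamma\otimes\mathbf J_b)\oplus I_{p-mb}\big].
$$
Then $T\Gamma$ has unit diagonal, its spectrum lies in $[1-s,\,1-s+sb\|\Gamma\|_2]$, and $|T\Gamma|_q^q\le p(b-1)+b^2|\Gamma|_q^q$. For any set $\cS$ of such matrices, $\cR(T\cS)\ge s^2b^2\cR(\cS)$.
\end{lem}
\pf Only the last claim needs an argument. A sample with covariance $T\Gamma$ is obtained from one with covariance $\Gamma$ by copying, scaling and adding independent noise. The map $T$ is affine and multiplies distances by $sb$. Given an estimator of $T\Gamma$, project it onto the affine range of $T$, invert $T$, and average over the added noise. By Jensen's inequality, the resulting risk is at most $(sb)^{-2}$ times the original one. \epr

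Let $Q_\rho$ be the law of $n$ independent pairs of standard normal variables with correlation $\rho$. Let $B(\nu)$ be the quadratic Bayes risk for $\rho\sim\nu$ in this model. The function $H(\rho)=-\frac n2\log(1-\rho^2)$ satisfies
$$
H(t)=L,\qquad n\rho^2\le2H(\rho),\qquad H(s\rho)\le s^2H(\rho)\quad(0\le s\le1).
$$
The next lemma is a form of the classical strong converse in hypothesis testing.

\begin{lem}\label{test}
Let $\pi,\delta\in(0,1)$, $\ell=\log(1/\pi)$ and $H(\rho)\le(1-\delta)\ell$. If a possibly randomized statistic $w\in[0,1]$ satisfies $\E_{Q_0}w\le2\pi$, then $\E_{Q_\rho}w\le12/(\delta^2\ell)$. Moreover, if $\pi\le1/2$ and $\nu$ has mass $1-\pi$ at $0$ and mass $\pi$ on $\{-\rho,\rho\}$, then
$$
B(\nu)\ge\pi\rho^2\big(1-24/(\delta^2\ell)\big).
$$
\end{lem}
\pf Under $Q_\rho$, the variable $\log(dQ_\rho/dQ_0)$ equals $H(\rho)$ plus $\rho/2$ times the difference of two independent $\chi_n^2$ variables. Its variance is $n\rho^2\le2\ell$. Splitting according to whether it exceeds $(1-\delta/2)\ell$, we get
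$$
\E_{Q_\rho}w\le\frac8{\delta^2\ell}+2\e^{-\delta\ell/2}\le\frac{12}{\delta^2\ell}.
$$
For the second claim, let $w$ be the posterior probability of a nonzero correlation, so that $\E_{Q_0}w\le\pi/(1-\pi)$. When the correlation is $\pm\rho$, the posterior mean has squared error at least $\rho^2(1-w)^2\ge\rho^2(1-2w)$. \epr

We now embed many bivariate problems in one matrix and argue entry by entry, as in Assouad's lemma. Positive definiteness comes from random signs and from the removal of vertices of high degree, an idea of Feige and Ofek (2005). We use the following case of Theorem~2.1 in Le, Levina and Vershynin (2017). Let $A$ be the adjacency matrix of an Erd\H os--R\'enyi graph with $m$ vertices and edge probability $\lambda/m$. With probability at least $1-1/m$, every matrix $A'$ obtained by deleting the edges incident to at most $10m/\lambda$ vertices satisfies
\begin{equation}\label{llv}
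\|A'-\E A\|_2\le C(\sqrt\lambda+\sqrt{\lambda'}),
\end{equation}
where $\lambda'$ is the maximal degree of $A'$.

\begin{lem}\label{graph}
Let $m\ge2$, $a,s\in(0,1)$, $\pi\in(0,1]$, $V>0$ and $D\ge\max(2,m\pi)$. Let $\nu$ be a symmetric law on $[-a,a]$ with $\nu(\{0\})\ge1-\pi$. Let $\Theta$ be a symmetric $m\times m$ matrix with zero diagonal and i.i.d.\ entries of law $\nu$ above it. Denote by $\cS$ the set of $m\times m$ PSD matrices $\Gamma$ with unit diagonal, off-diagonal entries in $[-a,a]$, $|\Gamma|_q^q\le V$ and $\|\Gamma\|_2\le2$. Then
\begin{equation}\label{gr}
\cR(\cS)\ge s^2m(m-1)B(\nu)\Big\{\p\big(|\Theta|_q^q+2a^q\le V\big)-2\e^{-D/3}-\frac{C_1a\sqrt D}{1-s}\Big\}.
\end{equation}
\end{lem}
\pf For each pair $e$ write $\theta_e=\omega_e\xi_e\zeta_e$ with independent factors: $\omega_e$ is Bernoulli with mean $\min(1,D/m)\ge\pi$, $\xi_e$ is a random sign, and $\zeta_e\in[0,a]$. By Chernoff's bound, a given degree in the graph $\omega$ exceeds $2D$ with probability at most $\e^{-D/3}$. Call a vertex heavy if its degree exceeds $3D$. Let $\Theta^\circ$ and $A^\circ$ be the matrices $\Theta$ and $(\omega_e\xi_e)$ with the heavy rows and columns set to zero.

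There are at most $20m/D$ heavy vertices, except with probability at most $D\e^{-D/3}/20$. Apply \eqref{llv} to the graphs of positive and of negative edges, whose expectations cancel. This gives $\|A^\circ\|_2\le C\sqrt D$ outside an event of probability at most $2/m+D\e^{-D/3}/20$. Since always $\|A^\circ\|_2\le\min(m,3D)$, we obtain $\E\|A^\circ\|_2\le C_1\sqrt D$.

Fix $e=\{i,j\}$, and let $\Theta^e$ be $\Theta^\circ$ with its two entries at $e$ set to zero. The contraction principle for random signs gives $\E\|\Theta^e\|_2\le C_1a\sqrt D$. Let $\mathcal E$ be the event that each of $i,j$ has at most $2D$ neighbors outside $e$, that $\|\Theta^e\|_2\le1-s$, and that $|\Theta|_q^q-2|\theta_e|^q+2a^q\le V$. Its probability is at least the expression in braces in \eqref{gr}. Under the first requirement, neither $i$ nor $j$ is heavy, whatever $\omega_e$ is. Hence $\mathcal E$, and the value of $\Theta^e$ on $\mathcal E$, are determined by the variables attached to the other pairs.

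Let $P$ be the projection onto the coordinates $i,j$, and let $E$ be the adjacency matrix of the single edge $e$. On $\mathcal E$,
$$
\Gamma:=I_m+s\Theta^\circ=[I_m+s\Theta^e-sP]+s[P+\theta_eE].
$$
Both brackets are PSD, and $\Gamma\in\cS$. Given the variables attached to the other pairs, the first bracket is known and $\theta_e\sim\nu$. The sample can therefore be simulated from an observation of $Q_{\theta_e}$. Thus any estimator satisfies $\E[(\hat\gamma_{ij}-\gamma_{ij})^2;\mathcal E]\ge s^2B(\nu)\p(\mathcal E)$. Summing over $i\ne j$ gives a lower bound on $\E[\|\hat\Gamma-\Gamma\|^2;\Gamma\in\cS]$, which is at most the maximal risk over $\cS$. \epr

{\bf Minimax lower bounds for every radius.} We begin with a bound in probability. As in [RT], it implies a bound for every monotone loss.

\begin{thm}\label{low}
Let $n\ge1$, $p\ge2$, $0\le q\le2$, $R>0$ and $2\le K\le\infty$. Then
$$
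\inf_{\hat\Sigma}\sup_\Sigma\p_\Sigma\big(\|\hat\Sigma-\Sigma\|^2\ge c\min(\phi^2,Kp)\big)\ge c,
$$
where the supremum is over the matrices in $\cG_q(R)$ with spectrum in $[1/2,K]$.
\end{thm}
\pf Let $\eps>0$ be a small absolute constant. Consider an integer $1\le k\le N/2$ and a number $a>0$ with $a^2\le\eps^2\min\{1,n^{-1}\log(\e N/(2k))\}$. Set
$$
s=\tfrac12,\qquad b=\lceil ka^2/p\rceil,\qquad m=\lfloor p/b\rfloor,\qquad\pi=\eps k/N,\qquad D=2\eps/a^2 .
$$
Then $b\le p/2$, $m\ge2$, $mb\ge p/2$ and $D\ge\max(2/\eps,m\pi)$. Let $k'=k$ if $b=1$, and $k'=\lfloor k/(2b^2)\rfloor$ otherwise. In the second case $b^2\le4k^2a^4/p^2\le k/2$, so that $k'\ge k/(4b^2)$ in both cases.

Apply Lemma~\ref{graph} with exponent $0$, $V=2k'$ and $\nu=(1-\pi)\delta_0+\frac\pi2(\delta_a+\delta_{-a})$. By Markov's inequality,
$$
\p(|\Theta|_0\ge2k')\le m(m-1)\pi/(2k')\le2\eps .
$$
Hence the braces in \eqref{gr} are at least $1/2$ for small $\eps$. Also $H(a)\le na^2\le\frac12\log(1/\pi)$ and $\pi\le\eps/2$, so Lemma~\ref{test} gives $B(\nu)\ge\pi a^2/2$. By Lemma~\ref{rep}, $\cR(T\cS)\ge c_1ka^2$.

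Every $\Sigma\in T\cS$ has spectrum in $[1/2,\,3/2+ka^2/p]$ and satisfies
\begin{equation}\label{budget}
|\Sigma|_r^r\le p(b-1)+2k'b^2a^r\le2ka^r,\qquad0\le r\le2 .
\end{equation}
In particular, $T\cS$ lies in the ball of squared radius $2ka^2$ around $I_p$. Projection of an estimator onto this ball does not increase its loss and makes the loss at most $8ka^2$. Consequently, for every estimator,
$$
\sup_{\Sigma\in T\cS}\p_\Sigma\big(\|\hat\Sigma-\Sigma\|^2\ge c_1ka^2/2\big)\ge c_1/16 .
$$

It remains to choose $k$ and $a$. With $x=R/(2u^q)$, let
$$
(k,a_0)=\begin{cases}(1,(R/2)^{1/q}),&x<1\ \ (\text{possible only if }q>0),\\ (\lfloor x\rfloor,u),&1\le x\le N/2,\\ (N/2,n^{-1/2}),&x>N/2.\end{cases}
$$
Since $nu^2\ge1$, in each case $a_0\le u$, $2ka_0^q\le R$ and $ka_0^2\ge\phi^2/4$. Moreover, either $a_0^2\le1/n$ or $1/\eta\le N/(2k)$. Hence $a_0^2\le2\min\{1,n^{-1}\log(\e N/(2k))\}$. Take $a^2=\min\{\eps^2a_0^2/2,\,Kp/(4k)\}$. Then $T\cS\subset\cG_q(R)$ by \eqref{budget}, and the eigenvalues are at most $3/2+K/4\le K$. \epr

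The term $N/n$ in $\phi^2$ cannot be dropped, by Corollary~\ref{up} below. For this reason, when $q>0$ the bound in [RT] should be read with $\eta$ bounded. We turn to the constants.

\begin{thm}\label{sharp}
In the dense regime, $\cR\ge(\beta_q(\eta_0)-o(1))N/n$. In the sparse regime, $\cR\ge(1-o(1))\Phi$ if $q=2$, or $t_0\in\{0,1\}$, or $d\le1$.
\end{thm}
\pf In each step, $\delta>0$ is small and fixed, and is sent to $0$ at the end. In the sparse regime $nt^2\to\infty$, so that eventually
\begin{equation}\label{kap}
2\kappa/N=\eta\,(nt^2)^{-q/2}\le\eta .
\end{equation}
Step~2 treats $d\le1$. In the sparse parts of Steps~1 and~3 we may therefore assume that $\kappa\to\infty$.

\smallskip
{\it Step 1: $q<2$, in the dense regime or with $t_0=0$.} Consider a sequence of triples $(\nu,a,\pi)$ as in Lemma~\ref{graph} such that
$$
a\to0,\qquad N\pi\to\infty,\qquad N\pi a^q=O(R),\qquad N\textstyle\int|x|^q\,d\nu\le(1-\delta)R .
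$$
We claim that
\begin{equation}\label{transfer}
\cR\ge(1-o(1))\,N B(\nu).
\end{equation}
Take $D=a^{-1-q/2}$, $b=\lceil p\pi/D\rceil$, $m=\lfloor p/b\rfloor$ and $V=(R-p(b-1))/b^2$. Then $m\pi\le D$, $D\to\infty$ and $a\sqrt D\to0$. The copies use a negligible part of the radius:
$$
p(b-1)\le p^2\pi/D=p^2\pi a^q\cdot a^{1-q/2}=o(R).
$$
Either $m=p$ or $p/b\ge D/(2\pi)$. Hence $m\to\infty$, $m^2\pi\to\infty$ and $b^2m(m-1)\sim N$. The variable $b^2|\Theta|_q^q$ has mean at most $(1-\delta)R$ and variance at most $2b^4m^2\pi a^{2q}=O(R^2/(m^2\pi))$. Also $b^2a^q=O(R/(m^2\pi))$. Thus the braces in \eqref{gr} tend to $1$ for each fixed $s$. Lemmas~\ref{rep} and~\ref{graph} give \eqref{transfer} on letting $s\uparrow1$.

If $t_0=0$, take $a=(1-\delta)t$, $\pi=2(1-\delta)\kappa/N$, and $\nu$ as in the proof of Theorem~\ref{low}. By \eqref{kap}, $H(a)\le(1-\delta)\log(1/\pi)$. Lemma~\ref{test} and \eqref{transfer} yield $\cR\ge((1-\delta)^3-o(1))\Phi$.

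In the dense regime, let $F$ be symmetric and finitely supported, with $\int|x|^q\,dF<\eta_0$. Let $\nu$ be the law of $x/\sqrt n$ for $x\sim F$. Then \eqref{transfer} applies with $\pi=1$ and $a\asymp n^{-1/2}$. Under $Q_0$, the ratios $\Lambda_x=dQ_{x/\sqrt n}/dQ_0$ converge jointly in law to $\exp(xZ-x^2/2)$. By Fatou's lemma,
$$
nB(\nu)=\E_{Q_0}\min_y\sum_xF(\{x\})\Lambda_x(x-y)^2\ge\mmse(F)-o(1).
$$
Such laws $F$ approach the supremum $\beta_q(\eta_0)$. Indeed, $\mmse$ is concave, so we may symmetrize a law and mix in a small mass at $0$. We may then round towards zero on finite grids, because $\mmse$ is weakly lower semicontinuous. The latter follows from Fatou's lemma and the formula $\mmse(F)=\int(g_2-g_1^2/g_0)$, where $g_i(y)=\int(y-x)^i\varphi(y-x)\,dF(x)$ and $\varphi$ is the standard normal density.

\smallskip
{\it Step 2: $d\le1$.} Let $J=\min\{\lceil\kappa\rceil,\lfloor(1-\delta)p/2\rfloor\}$ and
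$$
a_j=(1-\delta)\,t\,\min(1,\kappa-j+1)^{1/q},\qquad1\le j\le J,
$$
where the last factor is $1$ if $q=0$. Then $2\sum a_j^q\le R$ and $2\sum a_j^2\ge((1-\delta)^3-o(1))\Phi$. Place these correlations on uniformly chosen disjoint pairs $e_1,\dots,e_J$, and set all others to zero. The resulting matrix is in $\cG_q(R)$. For every sample, the posterior means satisfy $0\le\bar\sigma_e\le a_1$ and $\sum_e\bar\sigma_e\le Ja_1$. The Bayes risk equals $2\sum_ja_j(a_j-\E\bar\sigma_{e_j})$.

Given the other pairs, $e_j$ is uniform over $M=\binom{p-2J+2}2\ge\delta^2p^2/2$ positions. Regard $w=\bar\sigma_{e_j}/a_1$ as a randomized statistic of the two columns in $e_j$. If their correlation is replaced by zero, the sample is independent of $e_j$ given the other pairs. Hence $\E_{Q_0}w\le J/M\to0$.

If $\kappa\ge1$ or $Rn^{q/2}\ge2$, then $J/M=O(\eta)$, while $H(a_1)\le(1-\delta)^2L$. Otherwise $na_1^2\le1$. In either case $H(a_j)\le(1-\delta)\log(M/J)$ eventually. Lemma~\ref{test} gives $\E\bar\sigma_{e_j}=o(a_1)$ uniformly in $j$. Since $a_1\sum a_j\le2\sum a_j^2$, the claim follows.

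\smallskip
The last two steps use priors that are not supported in the class. Suppose that, for some sequence $v>0$,
\begin{equation}\label{conc}
\p(\Sigma\in\cG_q(R))\to1,\qquad \E\big|\,\|\Sigma-I_p\|^2/v-1\big|\to0 .
\end{equation}
Then $\cR$ is at least the Bayes risk minus $o(v)$. To see this, project an estimator onto the ball of squared radius $2v$ around $I_p$. Its loss does not increase when $\Sigma$ lies in both the ball and the class. On the complementary event the loss is at most $4v+2\|\Sigma-I_p\|^2$, which contributes $o(v)$.

\smallskip
{\it Step 3: $t_0=1$.} Here $L/n\to\infty$ and $\Phi\sim R\to\infty$. Let $a=1-\delta$ and $M=\lceil(1+\delta)N/R\rceil\ge\e^L$. Draw independent uniform labels $z_i\in\{1,\dots,M\}$ and set
\begin{equation}\label{clus}
\sigma_{ij}=a\,\mathbf 1\{z_i=z_j\},\qquad i\ne j .
\end{equation}
The indicators of distinct pairs are pairwise independent, so \eqref{conc} holds with $v=a^2N/M$.

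The $i$th column can be written as $Y_i=\sqrt a\,G_{z_i}+\sqrt{1-a}\,G_i'$, with independent standard normal vectors in $\mathbb R^n$. Reveal $G_1,\dots,G_M$ and $z_1$. The posterior probability that $z_2=z_1$ is then
$$
w=\Lambda(G_{z_1},Y_2)\Big/\sum_{z=1}^M\Lambda(G_z,Y_2),\qquad\Lambda=dQ_{\sqrt a}/dQ_0 .
$$
If $Y_2$ were independent of the revealed variables, $w$ would have mean $1/M$. Since $H(\sqrt a)=o(\log M)$, Lemma~\ref{test} gives $\E[w\mid z_2=z_1]\to0$. The Bayes risk of each entry is thus at least $(1-o(1))a^2/M$, as required.

\smallskip
{\it Step 4: $q=2$.} Now $\Phi=R$ and $\beta_2(\eta)=\eta/(1+\eta)$, so we must show that $\cR\ge(1-o(1))R/(1+\eta)$. The risk $\cR$ is non-decreasing in $R$. The ratio $\cR/R$ is non-increasing, by Lemma~\ref{rep} with $b=1$ and $m=p$, where $|T\Gamma|_2^2=s^2|\Gamma|_2^2$. It is therefore enough to treat a fixed $\eta\in(0,\infty)$.

We may also assume that $p=O(n)$. Indeed, $b=\lceil\delta\eta p/n\rceil$ and $m=\lfloor p/b\rfloor$ satisfy $p(b-1)\le2\delta R$, $m\to\infty$ and $m=O(n)$. Lemma~\ref{rep}, with $s\uparrow1$, reduces the problem to dimension $m$ with $(1-2\delta)\eta$ in place of $\eta$.

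We use an inverse Wishart prior, under which linear shrinkage is Bayes (Haff, 1980). The difficulty is to impose the unit diagonal. Let $k=\lceil(1+\delta)n/\eta\rceil$, let $G$ be a $p\times(k+p+1)$ standard Gaussian matrix, and put
$$
\Omega=GG^\top/k,\qquad\Gamma=\Omega^{-1},\qquad\Sigma=\dg(\Gamma)^{-1/2}\,\Gamma\,\dg(\Gamma)^{-1/2}.
$$
A bound of Chen and Dongarra, stated as Proposition~A.3 in Halko, Martinsson and Tropp (2011), gives $\p(\|G^\dagger\|_2>x)\le\{\e\sqrt{k+p+1}/((k+2)x)\}^{k+2}$ for the pseudo-inverse $G^\dagger$ and all $x>0$. Hence each moment of $\|\Gamma\|_2=k\|G^\dagger\|_2^2$ is $O(1)$.

A principal $4\times4$ submatrix of $\Gamma$ has the law that $\Gamma$ has when $p=4$. In that dimension, $\sqrt k(\Gamma-I_4)=\Gamma\sqrt k(I_4-\Omega)$ has bounded moments, and its entries above the diagonal converge to independent standard normal variables. As $\sigma_{12}-\gamma_{12}=\sigma_{12}(1-\sqrt{\gamma_{11}\gamma_{22}})$, all moments of $\sqrt k\,|\sigma_{12}-\gamma_{12}|$ tend to $0$. It follows that $k\|\Sigma-I_p\|^2/N\to1$ in quadratic mean, so \eqref{conc} holds with $v=N/k$.

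Write $X_l=\dg(\Gamma)^{-1/2}Y_l$ with $Y_l\sim\cN_p(0,\Gamma)$, and let $\cF$ be generated by $Y_1,\dots,Y_n$ and $\dg(\Gamma)$. Since $N/(k+n)\sim R/(1+\delta+\eta)$, it suffices to prove that
\begin{equation}\label{iw}
\E\big|\Gamma-\E[\Gamma\mid\cF]\big|_2^2\sim N/(k+n).
\end{equation}
Put $\Psi=kI_p+\sum_lY_lY_l^\top$ and $\alpha=k+n+2p+2$. Given the $Y_l$, the density of $\Gamma$ is proportional to $(\det\Gamma)^{-\alpha/2}\exp(-\tr(\Psi\Gamma^{-1})/2)$. Its logarithmic derivative in a symmetric direction $\Delta$ is $\tr(U\Delta)/2$, where $U=\Omega\Psi\Omega-\alpha\Omega$. With the diagonal fixed, the domain is bounded, and the density and its gradient vanish on the boundary.

For a fixed symmetric $A$, the vector field $((\Gamma A\Gamma)_{ij})_{i<j}$ has divergence $(p-1)\tr(A\Gamma)$ in the coordinates $(\gamma_{ij})_{i<j}$. Integration by parts, in the manner of the Stein--Haff identity, gives
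$$
\E\big[\tr\{A\Gamma(U-\dg(U))\Gamma\}+2(p-1)\tr(A\Gamma)\,\big|\,\cF\big]=0 .
$$
Since $A$ is arbitrary,
\begin{equation}\label{stein}
(k+n+4)\,\E[\Gamma\mid\cF]=\Psi-\E[\Gamma\dg(U)\Gamma\mid\cF].
\end{equation}
If $g_j$ are the rows of $G$, then $k(\Omega^2)_{ii}/\omega_{ii}=\sum_j\langle g_i,g_j\rangle^2/\langle g_i,g_i\rangle$ is $\chi^2_{k+2p}$. Given $\Omega$, the sum $\sum_l(\Omega Y_l)_i^2/\omega_{ii}$ is $\chi^2_n$. Thus $U_{ii}/\omega_{ii}$ is distributed as $\chi^2_{\alpha-2}-\alpha$. By the Cauchy--Schwarz inequality, $\E U_{ii}^4=O(n^2)$ and
$$
\E\|\Gamma\dg(U)\Gamma\|^2\le\sum_i\E\big[\|\Gamma\|_2^4\,U_{ii}^2\big]=O(pn).
$$
By \eqref{stein}, the mean squared distance from $\E[\Gamma\mid\cF]$ to $\Psi/(k+n+4)$ is $O(p/n)=o(N/n)$. Finally,
$$
\E\Big(\gamma_{12}-\frac{\psi_{12}}{k+n+4}\Big)^2=\frac{(k+4)^2\E\gamma_{12}^2+n\E(\gamma_{11}\gamma_{22}+\gamma_{12}^2)}{(k+n+4)^2}\sim\frac1{k+n}.
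$$
This proves \eqref{iw}. \epr

{\bf An oracle inequality and optimal constants.} We estimate each entry from the intraclass correlation $r_{ij}=2\sigma_{ij}^*/(\sigma_{ii}^*+\sigma_{jj}^*)$. The sum and the difference of two columns are independent. This gives the exact representation, going back to Fisher (1921),
$$
\artanh r_{ij}=\artanh\sigma_{ij}+W,
$$
where $\e^{2W}$ has the $F_{n,n}$ distribution. The density of $W$ is proportional to $(\cosh w)^{-n}$. Since $\cosh(x+y)\ge\cosh x\cosh y$ for $x,y\ge0$, every $g\ge0$ satisfies
\begin{equation}\label{tail}
\E\big[g(|W|);\,|W|>x\big]\le(\cosh x)^{-n}\,\E g(x+|W|),\qquad x\ge0 .
\end{equation}
Taking $g=1$ and integrating, we get $\E W^4\le C/n^2$. Also $\sqrt nW$ converges in law to $\cN(0,1)$, and $|r_{ij}-\sigma_{ij}|\le\min(|W|,2)$.

For $\eta\le1/\e$ and $0<\delta\le1/2$, put $z=\artanh t$ and $\tau=\tanh((1+2\delta)z)$. Let $\tilde\Sigma$ have unit diagonal and off-diagonal entries $\tilde\sigma_{ij}=r_{ij}\mathbf 1\{|r_{ij}|>\tau\}$.

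\begin{thm}\label{oracle}
For every $\Sigma>0$ with unit diagonal, sparse or not, and all $i\ne j$,
$$
\E(\tilde\sigma_{ij}-\sigma_{ij})^2\le\Big(1+2\delta+\frac C{\delta t\sqrt n}\Big)^2\min(\sigma_{ij}^2,t^2)+CL\eta^\delta\,\frac{Rt^{2-q}}N .
$$
\end{thm}
\pf Note that $1-\e^{-2}\le nt^2\le2L$ and $(\cosh z)^{-n}=\eta$. If $|\sigma_{ij}|\le\tanh(\delta z)$, the threshold can be exceeded only when $|W|>(1+\delta)z$. By \eqref{tail}, the convexity of $\log\cosh$ and the bound $\min(z,1)\le Ct$, the risk is then at most $\sigma_{ij}^2+C\eta^{1+\delta}t^2$. Moreover, $N\eta t^2=Rt^{2-q}(nt^2)^{q/2}\le2LRt^{2-q}$.

Otherwise $|\sigma_{ij}|\ge\delta t$, by concavity of $\tanh$ on $[0,\infty)$. For the same reason $\tau\le(1+2\delta)t$. The result follows from $|\tilde\sigma_{ij}-\sigma_{ij}|\le\min(|\sigma_{ij}|,\tau)+|W|$ and Minkowski's inequality. \epr

\begin{cor}\label{up}
For all parameters, $\cR\le C\phi^2$. Under the additional constraint $\|\Sigma\|_2\le K$, the minimax risk is at most $C\min(\phi^2,Kp)$. In the sparse regime $\cR\le(1+o(1))\Phi$, and in the dense regime $\cR\le(\beta_q(\eta_0)+o(1))N/n$.
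\end{cor}
\pf The estimator $I_p$ has risk at most $2(R/2)^{2/q}$ if $q>0$, and at most $\tr\Sigma^2\le Kp$ under the additional constraint. The estimator $(r_{ij})$ has risk at most $N\E W^2\le CN/n$. If $\eta>1/\e$, then $N/n\le\e Ru^{2-q}$. If $\eta\le1/\e$, then on the class
$$
\sum_{i\ne j}\min(\sigma_{ij}^2,t^2)\le\Phi\le Rt^{2-q}\le2Ru^{2-q}.
$$
For $q>0$, the first inequality comes from maximizing the convex function $\sum x_e^{2/q}$ subject to $0\le x_e\le1$ and $\sum x_e\le\kappa$. Theorem~\ref{oracle} with $\delta=1/2$ now gives the first two claims.

In the sparse regime, use $I_p$ if $\kappa<1$, where $\Phi=2(R/2)^{2/q}$. If $\kappa\ge1$, then $Rt^{2-q}\le2\Phi$, and we use Theorem~\ref{oracle} with small $\delta$.

If $\eta_0=\infty$, then $\beta_q(\eta_0)=1$ and $(r_{ij})$ suffices. For finite $\eta_0$ we follow the Bayes minimax method of Donoho and Johnstone (1994). Fix $\eta_1>\eta_0$. The laws $F$ on $[-\infty,\infty]$ with $\int|x|^q\,dF\le\eta_1$, where $\infty^0=1$, form a compact convex set $\mathcal M$. For continuous $h$ with compact support, the function $g_h(x)=\E(Z+h(x+Z))^2$ is continuous on $[-\infty,\infty]$, with $g_h(\pm\infty)=1$.

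If $F$ has no mass at infinity, then $\inf_h\int g_h\,dF=\mmse(F)$, since such $h$ are dense in $L^2$ of the law of $x+Z$. Mass at infinity is possible only for $q=0$. Replacing it by increasingly wide normal laws and using the concavity of $\mmse$, we see that the infimum is still at most $\beta_q(\eta_1)$. The integral $\int g_h\,dF$ is convex in $h$, and affine and continuous in $F$. By Sion's minimax theorem, some $h$ satisfies $\int g_h\,dF\le\beta_q(\eta_1)+\delta$ for all $F\in\mathcal M$.

Let $\hat\sigma_{ij}=r_{ij}+h(\sqrt n\,r_{ij})/\sqrt n$. Then, uniformly in $\sigma_{ij}$,
$$
n\E(\hat\sigma_{ij}-\sigma_{ij})^2\le g_h(\sqrt n\,\sigma_{ij})+o(1).
$$
It is enough to check this along sequences with $\sqrt n\,\sigma_{ij}\to x\in[-\infty,\infty]$. For finite $x$, the variable $\sqrt n(r_{ij}-\sigma_{ij})$ converges in law to $Z$ and has bounded fourth moment. For infinite $x$, the bounded term $h(\sqrt n\,r_{ij})$ tends to $0$ in probability, and $n\E W^2\to1$.

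The empirical law of the numbers $\sqrt n\,\sigma_{ij}$, $i\ne j$, eventually belongs to $\mathcal M$. Hence $n\cR/N\le\beta_q(\eta_1)+\delta+o(1)$. By concavity $\beta_q(\eta_1)\le(\eta_1/\eta_0)\beta_q(\eta_0)$, and we let $\eta_1\downarrow\eta_0$ and $\delta\downarrow0$. \epr

Theorems~\ref{low} and~\ref{sharp} and Corollary~\ref{up} prove ($a$), \eqref{dense} and the ``if'' part of \eqref{sparse}. The estimators depend on $q$ and $R$.

In the dense regime, and in the sparse regime with $t_0=0$, these values are twice the minimax risk of the Gaussian sequence model with $N/2$ coordinates, noise variance $1/n$ and constraint $\sum|\theta_e|^q\le R/2$. That risk was found by Donoho and Johnstone (1994) and, for bounded $\kappa$, by Zhang (2012). Our scalar priors and spike heights are modeled on theirs. In these regimes, therefore, positive definiteness does not improve even the constant. When $t_0>0$, the level $t$ replaces $\sqrt{2L/n}$. A level of the same form describes the largest spurious sample correlation in Cai and Jiang (2012).

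\medskip

{\bf The critical window.} Suppose that $q<2$, $0<t_0<1$ and $d>1$. Thresholding has risk close to $\Phi$ only if about $\kappa$ pairs have correlation close to $\pm t$. Since $d>1$, these pairs cannot form a matching. Two pairs that share a variable turn out to be easier to detect than either pair alone.

\begin{thm}\label{window}
In the sparse regime with $q<2$, $0<t_0<1$ and $d>1$, we have $\limsup\cR/\Phi<1$. On the other hand, any estimator whose entry $(i,j)$ depends only on the columns $i$ and $j$ has maximal risk at least $(1-o(1))\Phi$.
\end{thm}
\pf For the second claim, take the prior \eqref{clus} with $a=(1-\delta)t$ and $M=\lceil(1+\delta)N/(2\kappa)\rceil$, and condition it on $|\Sigma|_0\le2\kappa$. Before conditioning, $M|\Sigma|_0/N\to1$ in quadratic mean. By exchangeability, after conditioning each entry equals $a$ with probability $\pi\sim1/M$ and is zero otherwise. By \eqref{kap}, Lemma~\ref{test} applies to each entry. Summing and letting $\delta\downarrow0$ proves the claim.

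We turn to the first claim. We have $L\asymp n$ and, by \eqref{kap}, $\kappa/p^2=\e^{-L+o(n)}$. Put $d_0=\max(1,\kappa/p)$ and choose $\gamma\in(0,1/2]$ such that eventually $pd_0/2\le\kappa/(1+2\gamma)$. Fix a small $\eps>0$. In this proof $c,C$ depend on $t_0$ but not on $\eps$.

Call an ordered triple $(i,j,l)$ of distinct indices {\it flagged} if the following hold to within $2\eps$: its three sample variances equal $1$; both $|\sigma_{ij}^*|$ and $|\sigma_{il}^*|$ equal $t$; and $|\sigma_{jl}^*|$ equals $0$ or $t$. {\it Select} the pair $\{i,j\}$ if at least $d_0/8$ triples of the form $(i,j,l)$ or $(j,i,l)$ are flagged. Our estimator uses $r_{ij}$ on selected pairs and $\tilde\sigma_{ij}$ on the others, with $\delta<\eps/4$.

Fix $\Sigma\in\cG_q(R)$; all bounds below are uniform in $\Sigma$. A pair $e$ is {\it null} if $|\sigma_e|\le\eps$, an {\it edge} if $\big||\sigma_e|-t\big|\le\eps$, and {\it odd} otherwise. There are $O(\kappa)$ non-null pairs. Each index lies in $O(\sqrt\kappa)$ of them, because $(\Sigma^2)_{ii}\le\|\Sigma\|_2\le1+\sqrt R$.

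\smallskip
{\it Few null pairs are selected.} Consider the triples $(i,j,l)$ in which $\{i,j\}$ is null. By \eqref{tail}, each is flagged with probability at most $\e^{-L+C\eps n}$. We use this bound for the $O(\kappa^{3/2})$ triples whose other two pairs are both non-null.

Suppose next that at most one pair is non-null. If the absolute value of its correlation exceeds $1-\eps_1$, where $\eps_1>0$ is small and depends only on $t_0$, then \eqref{tail} bounds the probability of flagging by $\e^{-2L}$. Otherwise, replace the null correlations by zero. For small $\eps$, the two $3\times3$ covariance matrices have eigenvalues at least $\eps_1/2$. On the flagging event, their log-likelihoods therefore differ by at most $C\eps n$.

After the replacement, one column is independent of the other two. Given those two, the squared cosine of its angle with their span exceeds $x$ with probability $(1-x)^{n/2-1}$. Number this column $1$, and denote the cosines between the three columns by $\rho_{12},\rho_{13},\rho_{23}$. On the flagging event, the other two can be numbered so that, to within $C\eps$, we have $|\rho_{12}|=t$ and $(|\rho_{13}|,|\rho_{23}|)\in\{(t,0),(0,t),(t,t)\}$. The squared cosine is then
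$$
\rho_{12}^2+\frac{(\rho_{13}-\rho_{12}\rho_{23})^2}{1-\rho_{23}^2}\ge t^2+t^4(1-t)^2-C\eps\ge t^2+c .
$$
Thus each of the $O(p\kappa)$ triples with exactly one non-null pair is flagged with probability at most $\e^{-L-cn+C\eps n}$. If all three pairs are null, take $l$ as the independent column. The requirement on the columns $i,j$ then gives a further factor $\e^{-L+C\eps n}$.

For small $\eps$, the expected number of flagged triples with $\{i,j\}$ null is consequently at most
$$
O\big(\kappa^{3/2}\e^{-L}+p\kappa\e^{-L-cn}+p^3\e^{-2L-cn}\big)\e^{C\eps n}
\le\frac{\kappa^2}p\big(\e^{-L/2}+\e^{-cn}\big)\e^{C\eps n+o(n)}=o(\kappa d_0).
$$
So the expected number of selected null pairs is $o(\kappa)$.

\smallskip
{\it Good edges are selected.} Let $\deg(i)$ and $\mathrm{odd}(i)$ count the edges and the odd pairs containing $i$. Write each edge as $\{i,j\}$ with $\deg(i)\ge\deg(j)$, breaking ties arbitrarily. Call it {\it good} if $\deg(i)>d_0$ and $\mathrm{odd}(j)<\deg(i)/4$, and {\it bad} otherwise.

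For a good edge, $\deg(i)\ge2$. Hence at least $\deg(i)-1-\mathrm{odd}(j)>d_0/4$ indices $l\ne j$ are such that $\{i,l\}$ is an edge and $\{j,l\}$ is not odd. Each of these triples is flagged with probability $1-o(1)$. By Markov's inequality, at least half of them are flagged, and the edge is selected, with probability $1-o(1)$.

A bad edge either has both degrees at most $d_0$, or contains an index $j$ with $\deg(j)\le4\,\mathrm{odd}(j)$. If $n_{\rm odd}$ is the number of odd pairs, there are thus at most $pd_0/2+8n_{\rm odd}$ bad edges.

\smallskip
{\it The risk.} Put $x_e=|\sigma_e/t|^q$, so that $\sum_ex_e\le\kappa$, and let $S$ be the sum of $x_e$ over the bad edges. For small $\eps$, edges have $x_e\le1+\gamma$, and odd pairs have $x_e\ge\eps^2$. Hence $n_{\rm odd}\le\eps^{-2}(\kappa-S)$ and
$$
S\le\frac{1+\gamma}{1+2\gamma}\,\kappa+12\eps^{-2}(\kappa-S).
$$
It follows that $\kappa-S\ge c'\kappa$, where $c'>0$ depends only on $\eps$ and $\gamma$.

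A good edge has risk $o(1)$. So does a pair with $|\sigma_e|>t+\eps$, since $\tau\le t+\eps/2$. Apart from the bad edges, every remaining pair has $|\sigma_e|\le(1-\eps)t$, and so $\sigma_e^2\le(1-\eps)^{2-q}t^2x_e$. Selection adds at most $\E W^2$ to the risk of each non-null pair, and $o(\kappa)$ in total to the risk of the null pairs. By Theorem~\ref{oracle}, the total risk is at most
$$
2(1+2\delta)^2t^2\big[S+(1-\eps)^{2-q}(\kappa-S)\big]+o(\kappa)
\le(1+2\delta)^2\big[1-c'\{1-(1-\eps)^{2-q}\}+o(1)\big]\Phi .
$$
Since $q<2$ and $c'$ does not depend on $\delta$, a small enough $\delta$ makes the limiting factor less than $1$. \epr

This proves the ``only if'' part of \eqref{sparse}. Inside the window, Theorems~\ref{low} and~\ref{window} show that $\cR/\Phi$ stays bounded away from both $0$ and $1$. Its limit remains to be found.

\vskip0.2in
\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
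\item Cai, T.~T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. {\it J. Multivariate Anal.} {\bf 107} 24--39.
\item Cai, T.~T. and Zhou, H.~H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. {\it Ann. Statist.} {\bf 40} 2389--2420.
\item Donoho, D.~L. and Johnstone, I.~M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. {\it Probab. Theory Related Fields} {\bf 99} 277--303.
\item Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. {\it Random Structures Algorithms} {\bf 27} 251--275.
\item Fisher, R.~A. (1921). On the ``probable error'' of a coefficient of correlation deduced from a small sample. {\it Metron} {\bf 1} 3--32.
\item Haff, L.~R. (1980). Empirical Bayes estimation of the multivariate normal covariance matrix. {\it Ann. Statist.} {\bf 8} 586--597.
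\item Halko, N., Martinsson, P.~G. and Tropp, J.~A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. {\it SIAM Rev.} {\bf 53} 217--288.
\item Le, C.~M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. {\it Random Structures Algorithms} {\bf 51} 538--561.
\item Rigollet, P. and Tsybakov, A.~B. (2012). Estimation of covariance matrices under sparsity constraints. arXiv:1205.1210.
\item Zhang, C.-H. (2012). Minimax $\ell_q$ risk in $\ell_p$ balls. {\it IMS Collections} {\bf 8} 78--89.
\end{list}
\end{document}
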